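# THE PRICE OF SHRINKING SUBSETS IN DIH CURRICULUM LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Curriculum learning by dynamic instance hardness (DIHCL) trains on subsets that shrink geometrically, but its approximation bound assumes subsets of constant size. We determine what shrinking costs in the same model, where the utility is an unknown monotone function with diminishing returns. Our ratios are asymptotic in the subset sizes and the number of steps, and allow an additive loss independent of the number of steps. When the training set is much larger than the subsets, we show that every continuous shrinking profile forces a ratio strictly below $1-1/e$. This holds even for randomized algorithms that observe the current gain of every sample. For geometric decay by a total factor of at least 5, DIHCL-Greedy matches our bound using only its stale scores. The optimal ratio in this regime is about $0.616$ for a factor of 5 and tends to $1/2$ as the factor grows. When the geometric schedule instead starts from the whole training set and the factor tends to infinity, the ratio of DIHCL-Greedy tends to exactly $1/(1+\ln 2)$, and no algorithm exceeds $e/(e+1)$.

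## 1 INTRODUCTION

We ask how close a curriculum built during training can come to the best curriculum with the same subset sizes $k_1\ge\dots\ge k_T$. The paper *Dynamic Instance Hardness* (the "DIH paper"; see also Zhou, Wang & Bilmes, 2020) measures a curriculum on $n$ samples by an unknown function $f$ of how often each sample is used. Its algorithm, DIHCL-Greedy, keeps a running mean of each sample's observed gains and selects the $k_t$ samples with the largest scores.

The DIH paper proves the ratio $\frac1k\max\{\frac{1-e^{-1}}{k},\frac{k}{2n}\}$ when $k_t=k$ for all $t$. Its algorithm, however, multiplies $k_t$ by a constant after every step. With an additive loss linear in $n$, classical greedy arguments raise the ratio to $1-1/e$ for constant sizes and give $1/2$ for arbitrary sizes (Appendix A.2). An offline algorithm with a value oracle gets $1-1/e$ for arbitrary sizes. One might therefore expect a better analysis or a better selection rule to recover $1-1/e$ for shrinking subsets.

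We show that this is impossible when $n\gg k_1$. Let $\kappa$ be the shape of the schedule, rescaled to a probability density on $[0,1]$. No algorithm beats

$$\rho(\kappa)=1-(1-\theta)\exp\Big(-\int_\theta^1\kappa\Big),\quad\text{where }\theta\in(0,1)\text{ solves }\int_0^\theta\frac{\kappa(s)}{1-s}\,ds=\frac{\theta}{1-\theta}.\tag{1}$$

For geometric decay by a factor of at least 5, DIHCL-Greedy attains $\rho(\kappa)$. In this regime, neither random sampling nor extra inference on unselected samples improves its worst-case ratio. We also find its exact limiting ratio when $k_1=n$ and the decay factor tends to infinity.

### 1.1 RELATED WORK

Choosing a curriculum is submodular maximization over a partition matroid on sample–step pairs. Locally greedy selection gives $1/2$ (Fisher, Nemhauser & Wolsey, 1978). Continuous greedy gives $1-1/e$ (Calinescu, Chekuri, Pál & Vondrák, 2011), but it evaluates curricula that have not been run. Kapralov, Post & Vondrák (2013) show that $1/2$ is optimal for online submodular welfare unless NP = RP. There, items arrive over time. Here every sample is always available, only the subset size changes, and the lower bound is unconditional and depends on the schedule.

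For separable $f$ and $k_t=1$, the model is the noiseless rotting bandit. Heidari, Kearns & Roth (2016) show that acting on the last observed reward loses only an additive constant. Lemma 2 uses the same telescoping idea.

Our hard instance borrows hidden layers of decreasing size from Balkanski & Singer (2018) and Li, Liu & Vondrák (2020). Its last layer hides the optimum in the manner of Nemhauser & Wolsey (1978) and Vondrák (2013). Our positive result is a dual-fitting argument in the spirit of Jain et al. (2003). The new ingredients are an anchor sample that ties the layers to the schedule, and a potential that shows the resulting bound is exact.

## 2 SHRINKING CURRICULA

An informal example shows why the schedule matters. Suppose one sample, the *anchor*, teaches a concept slowly and finishes only if it is used at every step. Most other samples teach the same concept. A few teach something new, but they show the same gains as the rest. A learner that spends nearly all its budget early spends it on what the anchor would have taught anyway. When the gains finally reveal the redundancy, the subsets are too small to make up for it.

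### 2.1 PROBLEM FORMULATION

Let $V=[n]$, and write $f(i|x)=f(x+e_i)-f(x)$ and $x(A)=\sum_{i\in A}x(i)$. As in the DIH paper, a *utility* is a function $f:\mathbb Z_{\ge0}^V\to\mathbb R$ with $f(0)=0$ whose gains $f(i|x)$ lie in $[0,1]$ and are nonincreasing in $x$. The last condition is diminishing returns (DR).

A *schedule* is a sequence of integers $n\ge k_1\ge\dots\ge k_T\ge1$. At step $t$, an algorithm irrevocably chooses $S_t\subseteq V$ with $|S_t|\le k_t$. Let $x_t$ be the vector of selection counts after $t$ steps, and let OPT be the largest feasible value of $f(x_T)$.

**DIHCL-Greedy** starts from $r_1(i)=1$. It selects $k_t$ samples with the largest $r_t(i)$, breaking ties arbitrarily, and updates only those samples:

$$r_{t+1}(i)=\gamma f(i|x_{t-1})+(1-\gamma)r_t(i),\qquad i\in S_t.$$

Here $\gamma\in(0,1]$ is fixed. The DIH paper's proof uses the last observed gain, which is $\gamma=1$. We use no separate warm start.

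Our lower bounds apply to **full-feedback algorithms**. These may be randomized and know the schedule. Before step $t$ they see $f(x_{t-1})$ and $f(i|x_{t-1})$ for every $i\in V$.

A *profile* is a continuous, positive, nonincreasing function $\kappa$ on $[0,1]$ with integral 1. We identify step $t$ with the interval $(\frac{t-1}T,\frac tT]$. A schedule *follows $\kappa$ within $\eta$* if, for some $\bar k>0$,

$$\bar k\kappa(s)\le k_t\le(1+\eta)\bar k\kappa(s)\quad\text{for every $t$ and every $s$ in step $t$.}$$

The geometric schedule with decay factor $e^L$ is

$$k_t=\lceil k_1e^{-L(t-1)/T}\rceil.\tag{2}$$

It follows $\kappa_L(s)=Le^{-Ls}/(1-e^{-L})$ within $\eta=e^{L/T}-1+e^L/k_1$, with $\bar k\kappa_L(s)=k_1e^{-Ls}$.

## 3 APPROXIMATION BOUNDS

### 3.1 SUBSETS MUCH SMALLER THAN THE TRAINING SET

**Theorem 1.** *Let $\kappa$ be a nonconstant profile. Then $1/2<\rho(\kappa)<1-1/e$. For every $\epsilon>0$ there is an $M_0$ with the following property. Suppose a schedule follows $\kappa$ within $1/M_0$, and $\min\{T,k_T,n/k_1\}\ge M_0$. Then for every full-feedback algorithm there is a utility with $\mathrm{OPT}\ge T/2$ and*

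$$\mathbb E f(x_T)\le(\rho(\kappa)+\epsilon)\,\mathrm{OPT}.$$

Since $n$ need not grow with $T$, an additive term independent of $T$ cannot restore a larger ratio.

**Theorem 2.** *Consider schedule (2) with $L\ge\ln5$ and $\eta\le1$. For every $n\ge k_1$ and every utility, DIHCL-Greedy satisfies*

$$f(x_T)\ge\big(\rho(\kappa_L)-\eta-3/T\big)\,\mathrm{OPT}-4n/\gamma.$$

**Corollary 1.** *Fix $L\ge\ln 5$. Let $T\to\infty$, and then $k_1,\,n/k_1\to\infty$. The optimal ratio for schedule (2) tends to $\rho(\kappa_L)$, and DIHCL-Greedy attains it. Moreover, $\rho(\kappa_L)\to1/2$ as $L\to\infty$.*

Evaluating (1) numerically gives the following values.

| Decay factor $e^L$ | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|
| $\rho(\kappa_L)$ | 0.616 | 0.604 | 0.568 | 1/2 |

### 3.2 STARTING FROM THE WHOLE TRAINING SET

Algorithm 1 of the DIH paper sets $k_1=n$. Its early subsets must then overlap the optimal ones, which changes the constant.

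**Theorem 3.** *Consider schedule (2) with $k_1=n$.*

*(a) For every $L>0$ and every utility, DIHCL-Greedy satisfies*

$$f(x_T)\ge\frac{\mathrm{OPT}}{1+(1+\eta)\ln2}-\frac{2n}{\gamma}.$$

*Now fix $\epsilon>0$, and take $L$, then $n$, then $T$ sufficiently large.*

*(b) On some utility with $\mathrm{OPT}\ge T/L$, DIHCL-Greedy has $f(x_T)\le(\frac1{1+\ln2}+\epsilon)\mathrm{OPT}$ under every tie-breaking rule.*

*(c) For every full-feedback algorithm, some utility with $\mathrm{OPT}\ge T/L$ has $\mathbb Ef(x_T)\le(\frac e{e+1}+\epsilon)\mathrm{OPT}$.*

*Remarks.* We do not prove that Theorem 1 is tight for decay factors below 5 or for other profiles. For $k_1=n$ and $L\to\infty$, we locate the best ratio over all algorithms only between $1/(1+\ln 2)\approx0.591$ and $e/(e+1)\approx0.731$.

## A PROOFS

### A.1 PROPERTIES OF THE RATIO

**Lemma 1.** *For a nonconstant profile, (1) has a unique root $\theta\in(0,1)$, and $1/2<\rho(\kappa)<1-1/e$. Also $\rho(\kappa_L)\to1/2$ as $L\to\infty$. For $\kappa_L$ with $L\ge\ln5$, we have $\kappa_L(\theta)\le1$ and $L(1-\theta)\ge0.59$.*

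*Proof.* Put $P(s)=1+\int_0^s\frac{\kappa(u)}{1-u}du$. The function $(1-s)P(s)$ equals 1 at 0 and tends to 0 at 1. Its derivative $\kappa-P$ is strictly decreasing, and is positive at 0 because $\kappa(0)>1$. Hence it equals 1 at a unique $\theta\in(0,1)$, which is the root in (1), and it exceeds 1 exactly on $(0,\theta)$.

Let $W(s)=P(s)\exp(\int_s^1\kappa)$, so that $\rho=1-1/W(\theta)$. Since

$$(\ln W)'=\kappa\Big(\frac1{(1-s)P}-1\Big),$$

$\theta$ is the unique minimizer of $W$. Thus $W(\theta)<W(0)=e$. With $K=\int_0^\theta\kappa$, we also have $W(\theta)>(1+K)(2-K)\ge2$. For $\kappa_L$, the limit follows from $W(L^{-1/2})\to2$.

Now let $\kappa=\kappa_L$ with $L\ge\ln5$. From $1/(1-\theta)\le W(\theta)<e$ we get $L(1-\theta)>(\ln5)/e>0.59$.

Define $s_1$ by $\kappa(s_1)=1$. Then $e^{-s_1}=(\int_0^1e^{-Ls}ds)^{1/L}$, so $s_1$ is nonincreasing in $L$ by the power mean inequality. Also $\kappa(0)=e^{Ls_1}$ increases with $L$. Evaluating at $L=\ln5$ gives $s_1<0.44$ and $\kappa(0)>2$. The integrand below is log-convex, so Jensen's inequality gives

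$$\frac{(1-s_1)(P(s_1)-1)}{s_1}=\frac1{s_1}\int_0^{s_1}\frac{e^{Lu}\,du}{1+u/(1-s_1)}\ge\frac{\sqrt{\kappa(0)}}{1+\frac{s_1}{2(1-s_1)}}>\frac{\sqrt2}{1.4}>1.$$

Therefore $(1-s_1)P(s_1)>1$, which means $s_1<\theta$. $\square$

### A.2 PROOF OF THEOREM 2

We first relate the stale scores to the true gains. Let $S^*_1,\dots,S^*_T$ be an optimal curriculum, with count vector $y$. For a run of DIHCL-Greedy, put

$$D_t=\mathrm{OPT}-f(x_t),\qquad\Delta_t=D_{t-1}-D_t,\qquad G_t=\sum_{i\in S_t}r_t(i).$$

**Lemma 2.** *The scores are nonincreasing in $t$. Moreover,*

$$D_t\le\sum_ir_t(i)\,(y(i)-x_t(i))^+,\qquad G_t\ge\Delta_t,\qquad\sum_t(G_t-\Delta_t)\le2n/\gamma.$$

*Proof.* Induction and DR give $r_t(i)\ge f(i|x_{t-1})\ge f(i|x_t)$, so the scores never increase. The first inequality follows from $f(y)\le f(x_t\vee y)$ and DR. DR also gives

$$\sum_{i\in S_t}f(i|x_t)\le\Delta_t\le\sum_{i\in S_t}f(i|x_{t-1})\le G_t.$$

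For $i\in S_t$,

$$r_t(i)-f(i|x_t)=\frac{r_t(i)-r_{t+1}(i)}\gamma+\big(f(i|x_{t-1})-f(i|x_t)\big).$$

For each $i$, these terms sum over $t$ to at most $1/\gamma+1$. $\square$

Next we split the scores into level sets. For $c\in(0,1)$, let $A_t=\{i:r_t(i)>c\}$. These sets shrink with $t$, and greedy selection gives $|S_t\cap A_t|=\min\{k_t,|A_t|\}$. Whenever a level set fits into the subset, all its members are trained, which limits what the optimum can still gain from them. The following definition captures this.

Given a step function $\sigma\ge0$ on $[0,1]$, call a time $s$ *light* if $\sigma(s)\le\kappa(s)$, and *crowded* otherwise. Let $p(s)$ be the measure of the light times in $[0,s]$, and let

$$R(s)=\int_{p(s)}^1\min\{\sigma(s),\kappa(u)\}\,du.$$

A nondecreasing Lipschitz function $w$ with $w(0)=1$ is *admissible* if, for every such $\sigma$,

$$\int_0^1w'R\le\int_0^1w\min\{\sigma,\kappa\}.\tag{3}$$

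**Lemma 3.** *Suppose the schedule follows $\kappa$ within $\eta\le1$, and $w$ is admissible with $w'\le3w(1)$. Then*

$$f(x_T)\ge\big(1-1/w(1)-\eta-3/T\big)\mathrm{OPT}-4n/\gamma.$$

*Proof.* Fix $c$, and let $\sigma(s)=|A_t|/\bar k$ on step $t$. If a step $t'\le t$ contains a light time, then $A_t\subseteq A_{t'}\subseteq S_{t'}$. Let $j$ be the number of such steps. For $s$ in step $t$ we have $j\ge Tp(s)$, so

$$\sum_{i\in A_t}(y(i)-x_t(i))^+\le\sum_{i\in A_t}(y(i)-j)^+\le\sum_{t'>j}|S^*_{t'}\cap A_t|\le(1+\eta)\bar kT\,R(s).$$

Multiply by $w'(s)$, integrate over $s$, and apply (3). With $w_t=w(t/T)$, this gives

$$\sum_t(w_t-w_{t-1})\sum_{i\in A_t}(y(i)-x_t(i))^+\le(1+\eta)\sum_tw_t|S_t\cap A_t|.$$

Integrating over $c$ and using Lemma 2 gives $\sum_t(w_t-w_{t-1})D_t\le(1+\eta)\sum_tw_tG_t$. Hence

$$\begin{aligned}w_TD_T-\mathrm{OPT}&=\sum_t\big[(w_t-w_{t-1})D_t-w_{t-1}\Delta_t\big]\\&\le\sum_t\big[(1+\eta)w_t-w_{t-1}\big]\Delta_t+4w_Tn/\gamma\\&\le w_T\big[(\eta+3/T)\mathrm{OPT}+4n/\gamma\big].\end{aligned}$$

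Dividing by $w_T=w(1)$ proves the lemma. $\square$

*Remarks.* The two baselines in Section 1 follow. For $\kappa\equiv1$, the weight $w(s)=e^s$ is admissible because $R\le\min\{\sigma,1\}$. This gives $1-1/e$. For any schedule, $D_T\le\sum_t\sum_{i\in S_t^*}r_t(i)\le\sum_tG_t\le f(x_T)+2n/\gamma$. This gives $1/2$.

For the rest of this subsection, let $\kappa=\kappa_L$ with $L\ge\ln5$, and define

$$w(s)=\frac1{1-s}\quad(s\le\theta),\qquad w(s)=\frac1{1-\theta}\exp\Big(\int_\theta^s\kappa\Big)\quad(s\ge\theta).$$

Then $1-1/w(1)=\rho(\kappa)$. Lemma 1 gives $w(1)<e$ and $w'\le3w(1)$. It remains to show that $w$ is admissible.

For $s<\theta$, put $h(s)=(1-s)\kappa(s)$, so that $hw'=\kappa w$. Let

$$H(s)=\frac{\int_s^\theta hw'}{w(\theta)-w(s)}$$

be the $w'$-weighted mean of $h$ on $[s,\theta]$. Equation (1) and differentiation give

$$H(0)=1,\qquad-(w(\theta)-w)H'=w'(h-H).\tag{4}$$

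**Lemma 4.** *For $s<\theta$ and $z=L(1-s)$,*

$$\frac L{e^z-1}\le-\frac{H'(s)}{H(s)}\le\frac L{1-e^{-z}}.$$

*Proof.* Let $a=L(1-\theta)$, $d=z-a$, and $I=\int_0^d\frac{e^{-u}}{z-u}du$. Substitution gives $h/H=d/(aI)$ and $w'/(w(\theta)-w)=La/(zd)$. By (4),

$$-\frac{H'}{LH}=\frac{d/I-a}{zd}.\tag{5}$$

For the upper bound, $I\ge(1-e^{-d})/z$. So (5) is at most

$$\frac1{1-e^{-d}}-\frac1d+\frac1z\le\frac1{1-e^{-z}}.$$

The last step holds because $d<z$ and $\frac1{1-e^{-v}}-\frac1v$ has derivative $v^{-2}-(2\sinh(v/2))^{-2}>0$.

For the lower bound, Cauchy–Schwarz and $e^{-2d}\ge\frac{1-d}{1+d}$ give

$$I^2\le\frac{1-e^{-2d}}2\cdot\frac d{az}\le\frac{d^2}{az(1+d)}.$$

Hence $d/I\ge\sqrt{a(a+d)(1+d)}\ge a+d\sqrt a$, and (5) is at least $\sqrt a/z$. The function $(e^a-1)/\sqrt a$ is increasing and exceeds 1 at $a=0.59$. Lemma 1 therefore gives

$$\sqrt a\ge\frac a{e^a-1}\ge\frac z{e^z-1}.\qquad\square$$

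**Lemma 5.** *The weight $w$ is admissible.*

*Proof.* For $s>\theta$ we have $w'=\kappa w$, $\kappa\le1$, and $R\le\min\{\sigma,1\}$. So $w'R\le w\min\{\sigma,\kappa\}$ pointwise.

For $s<\theta$, let $\ell=s-p$ be the crowded time so far, and put

$$J=\int_{1-\ell}^1\kappa,\qquad Y=\int_p^{1-\ell}\kappa.$$

The interval defining $Y$ has length $1-s$. Thus $R\le J+(1-s)\sigma$ and $R\le J+Y$. Since $w=(1-s)w'$,

$$w'R-w\min\{\sigma,\kappa\}\le\begin{cases}w'J&\text{at light times,}\\w'(J+Y-h)&\text{at crowded times.}\end{cases}\tag{6}$$

Define the potential

$$\Phi=(w(\theta)-w)\,\varphi,\qquad\varphi=J+(Y-H)^+.$$

It is locally Lipschitz on $[0,\theta)$. We have $\Phi(0)=0$, because $J(0)=0$ and $Y(0)=H(0)=1$. Also $\Phi(s)\to0$ as $s\to\theta$. So it suffices to show that $-\Phi'$ is at least the right side of (6) almost everywhere. Note that $(Y-H)^+$ has derivative zero almost everywhere on $\{Y\le H\}$.

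*Light times.* Here $p'=1$ and $\ell'=0$. Thus $J'=0$ and

$$Y'=-\kappa(p)=-\frac{LY}{1-e^{-z}}.$$

Where $Y>H$, the upper bound in Lemma 4 gives $Y'\le H'$. Hence $\varphi'\le0$, and $-\Phi'\ge w'\varphi\ge w'J$.

*Crowded times.* Here $p'=0$ and $\ell'=1$. Thus

$$J'=-Y'=\kappa(1-\ell)=\frac{LY}{e^z-1}.$$

Where $Y>H$, we have $\varphi'=-H'$. Where $Y\le H$, the lower bound in Lemma 4 gives $\varphi'=J'\le-H'$. In both cases, (4) yields

$$-\Phi'\ge w'\varphi-w'(h-H)\ge w'(J+Y-h).\qquad\square$$

Lemmas 3 and 5 prove Theorem 2.

### A.3 PROOF OF THEOREM 1

Lemma 1 gives the bounds on $\rho(\kappa)$. We now build a random utility and fix it at the end.

**The instance.** Choose an integer $N$ and a small $\delta>0$. Let $B=\sum_tk_t$, and assume $B\ge2/\delta$. Put $t_j=\lfloor j\theta T/N\rfloor$ for $0\le j\le N$, and $t_{N+1}=T$. Block $j$ consists of steps $t_{j-1}+1,\dots,t_j$. Let $b_jB$ be the sum of $k_t$ over block $j$, and set

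$$c_j=\frac{b_j+\delta}{1-t_j/T}\quad(j\le N),\qquad C=\sum_{j\le N}c_j.$$

Sample 1 is the anchor. Every other sample independently receives a level in $\{1,\dots,N+2\}$, with

$$\Pr[\text{level}>j\mid\text{level}\ge j]=q:=\frac{\delta^2}{2N+2}\qquad(j\le N+1).$$

Let $V_j$ be the set of samples of level $j$. For a count vector $x$, write $\zeta=x(1)/T$, $u_j=x(V_j)/B$, and $u_{\ge j}=\sum_{l\ge j}u_l$.

Let $\psi(u)=u$ for $u\le\delta$, and $\psi(u)=1+\delta-e^{\delta-u}$ for $u\ge\delta$. Define

$$E(u,v)=\begin{cases}\psi(u+v)&v\le\delta,\\1+\delta-e^{-u}(1+\delta-v)^+&v\ge\delta,\end{cases}$$

$$F(x)=\sum_{j\le N}\min\{c_j,\;u_j+c_j\zeta\}+E(u_{N+1},u_{N+2}).$$

The function $E$ is continuous. For $v<\delta$, both its partial derivatives equal $\psi'(u+v)$. For $v\ge\delta$, its right partial derivatives are $e^{-u}(1+\delta-v)^+$ and $e^{-u}\mathbb 1[v<1+\delta]$. So both partial derivatives are nonnegative and nonincreasing in both variables. Every other term of $F$ is a nondecreasing concave function of a nonnegative linear form.

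Hence $F$ is monotone and DR, with $F(0)=0$ and gains at most $(1+C)/T$. Therefore $f=TF/(1+C)$ is a utility.

**The optimum.** Suppose $|V_{N+2}|\ge k_1$. At each step, select the anchor and $k_t-1$ samples of $V_{N+2}$. This curriculum has

$$F=C+(B-T)/B\ge C+1-1/k_T.\tag{7}$$

In particular, $\mathrm{OPT}\ge T/2$ once $k_T\ge2$.

**The algorithm.** Consider a simulated run in which the feedback for the steps of block $j$ is computed from $F_j$ in place of $F$, where

$$F_j=\sum_{l<j}\min\{c_l,u_l+c_l\zeta\}+\zeta\sum_{l=j}^Nc_l+u_{\ge j}\qquad(j\le N),$$

$$F_{N+1}=\sum_{l\le N}\min\{c_l,u_l+c_l\zeta\}+\psi(u_{\ge N+1}).$$

The simulated vector $x_{t_j}$ depends only on the algorithm's coins and on $V_1,\dots,V_{j-1}$. Given these, each remaining non-anchor sample has level above $j$ with probability $q$. Thus $\mathbb E\,u_{\ge j+1}(x_{t_j})\le q$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

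$$u_{\ge j+1}(x_{t_j})\le\delta/2\quad\text{for all }j\le N+1.\tag{8}$$

Assume (8). The feedback for a step $t$ of block $j$ involves only the points $x_{t-1}$ and $x_{t-1}+e_i$. At these points,

$$\zeta\le t_j/T,\qquad u_{\ge j}\le b_j+\delta,\qquad u_{\ge j+1}\le\delta.$$

For $j\le l\le N$, it follows that $u_l\le b_l+\delta\le c_l(1-\zeta)$, so the $l$-th minimum equals $u_l+c_l\zeta$. The term $E$ equals $u_{\ge N+1}$ if $j\le N$, and equals $\psi(u_{\ge N+1})$ if $j=N+1$. Thus $F=F_j$ at all these points, and the real run coincides with the simulated run.

Its final value then satisfies

$$F(x_T)\le C+\psi(b_{N+1}+\delta)=C+1+\delta-e^{-b_{N+1}}.$$

Without (8), we still have $F\le C+1+\delta$.

**Fixing the utility.** When $n/k_1$ is large in terms of $N$ and $\delta$, the event $|V_{N+2}|\ge k_1$ has probability at least $1/2$. So some assignment of levels in this event makes (8) fail with probability at most $2\delta$ over the coins. For that assignment, (7) gives

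$$\frac{\mathbb Ef(x_T)}{\mathrm{OPT}}\le\frac{C+1-e^{-b_{N+1}}+3\delta}{C+1-1/k_T}.$$

Take $N$ large, then $\delta$ small, then $M_0$ large. The sum $C$ approaches $\int_0^\theta\frac{\kappa(s)}{1-s}ds=\frac\theta{1-\theta}$, and $b_{N+1}$ approaches $\int_\theta^1\kappa$. The right side therefore approaches $\rho(\kappa)$. $\square$

Theorems 1 and 2, together with Lemma 1, give Corollary 1.

### A.4 PROOF OF THEOREM 3

**Part (a).** Fix a score level $c$, with level sets $A_t$ as in A.2. Let $O=\{i\in A_T:y(i)>x_T(i)\}$. Since $O\subseteq A_t$ for all $t$,

$$\sum_{i\in A_T}(y(i)-x_T(i))^+=\sum_t\big(|S_t^*\cap O|-|S_t\cap O|\big)\le\sum_t\min\{k_t,(|A_t|-k_t)^+\}.\tag{9}$$

Put $k(s)=ne^{-Ls}$, and let $a(s)=|A_t|$ on step $t$. The right side of (9) is at most $(1+\eta)T\int_0^1\min\{k,(a-k)^+\}$.

The set where $a>k$ is a finite union of maximal intervals $(s_0,s_1]$. On each of them $a\le k(s_0)$. Indeed, either $s_0=0$ and $k(s_0)=n$, or $a(s_0)\le k(s_0)$ and $a$ is nonincreasing. Substitute $v=k(s)/k(s_0)$, and let $v_1=k(s_1)/k(s_0)$. Then

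$$\int_{s_0}^{s_1}\min\{k,a-k\}\le\frac{k(s_0)}L\int_{v_1}^1\min\Big\{1,\frac1v-1\Big\}dv\le\frac{k(s_0)}L(1-v_1)\ln2=\ln2\int_{s_0}^{s_1}k.$$

The second inequality holds because its integrand is nonincreasing and has mean $\ln2$ on $[0,1]$. On these intervals $k(s)\le|S_t\cap A_t|$. So (9) is at most $(1+\eta)\ln2\sum_t|S_t\cap A_t|$.

Integrating over $c$ and applying Lemma 2 gives

$$\mathrm{OPT}-f(x_T)\le(1+\eta)\ln2\,\big(f(x_T)+2n/\gamma\big),$$

which implies (a).

**The instances for (b) and (c).** Fix $\delta\in(0,0.1)$ and let $U=nT/L$. Below, $o(1)$ refers to the limit $T\to\infty$, then $n\to\infty$, then $L\to\infty$. For fixed $\alpha\in(0,1]$,

$$\sum_t\min\{k_t,\alpha n\}=\big(\alpha+\alpha\ln(1/\alpha)+o(1)\big)U.\tag{10}$$

Call the steps $t\le\delta T/2$ *early*. The remaining steps have total budget $o(U)$.

Partition $V\setminus\{1\}$ into $O$ and $Q$. For $\lambda\in(0,1]$ and $0<M\le U$, define

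$$f(x)=\frac1n\Big[\lambda\,x(O)+\min\big\{M,\;x(Q)+Mx(1)/T\big\}\Big].$$

This is a utility when $L\ge1$. During the early steps, the anchor term $Mx(1)/T$ is at most $\delta U/2$. Selecting the anchor and filling each subset from $O$ shows that

$$n\,\mathrm{OPT}\ge M+\lambda\sum_t\min\{k_t,|O|\}-o(U).\tag{11}$$

**Part (b).** Let $\mu=(1+\ln2)/2$. Take $|O|=\lfloor n/2\rfloor$, $\lambda=1-\delta$, and $M=(\mu+\delta)U$.

By (10), $x(Q)\le(\mu+o(1))U$. So the cap $M$ is not reached in the early steps, and all scores in $Q$ stay at least $1/n$ during them. A sample of $O$ has score below $1/n$ after $j_0$ selections, where $j_0$ depends only on $n$, $\delta$ and $\gamma$. After that, it is chosen in an early step only if all of $Q$ is chosen. Hence

$$x_T(O)\le nj_0+\sum_t(k_t-|Q|)^++o(U)=(1-\mu+o(1))U.$$

Thus $nf(x_T)\le(1+\delta+o(1))U$. By (10) and (11), $n\,\mathrm{OPT}\ge(1+\ln2-o(1))U$. Taking $\delta$ small proves (b).

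**Part (c).** Place each non-anchor sample in $O$ independently with probability $1/e$. Take $\lambda=1$ and $M=(1-1/e+\delta)U$.

Simulate the early steps on the linear function obtained by removing the cap. This function does not depend on $O$, so neither does the resulting count vector $x$. Given $x$, the variance of $x(O)$ is at most $\sum_ix(i)^2\le T\sum_tk_t=o(U^2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$x(O)\le(1/e+o(1))U,\qquad x(Q)\le(1-1/e+o(1))U,\qquad|O|=(1/e+o(1))n.$$

On this event the cap affects no early feedback, so the real run agrees with the simulation during the early steps. Then $nf(x_T)\le(1+\delta+o(1))U$. By (10) and (11), $n\,\mathrm{OPT}\ge(1+1/e-o(1))U$.

Outside this event we still have $f(x_T)\le\mathrm{OPT}$. Averaging over the sets $O$ of the stated size gives one fixed utility with

$$\frac{\mathbb Ef(x_T)}{\mathrm{OPT}}\le\frac{1+\delta}{1+1/e}+o(1).$$

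Taking $\delta$ small proves (c). $\square$
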